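\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithmic,algorithm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\cost}[2]{\langle#1\rangle_{#2}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\clip}{clip}

\theoremstyle{plain}
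\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\bibpunct[, ]{(}{)}{;}{a}{,}{,}

\title{An $\calO(n)$ projection operator for weighted $\ell_1$-norm and total variation regularization with a fixed number of constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an exact, deterministic, linear-time algorithm for the projection operator of the weighted $\ell_1$-norm plus the weighted one-dimensional total variation, under any fixed number of constraints. Each constraint may be an arbitrary linear equation or inequality, or a bound on another regularizer of the same form. In particular, one can project onto a weighted total variation ball or a weighted fused lasso ball in $\calO(n)$ time.
\end{abstract}

\section{The problem}
This note is about the following problem in $\x\in\bbR^n$:
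\begin{align} \label{e:proj}
\min_{\x} & \quad \frac12\sum_{i=1}^n c_i(x_i-y_i)^2+g_0(\x), \\
\text{s.t.} & \quad g_k(\x)\le b_k,\quad k=1,\dots,m, \qquad -\beta_i^-\le x_i\le\beta_i^+,\quad i=1,\dots,n, \nonumber
\end{align}
where
\begin{equation}\label{e:g}
g_k(\x)=\sum_{i=1}^n a_{ki}x_i+\sum_{i=1}^n d_{ki}\abs{x_i}+\sum_{i=1}^{n-1}w_{ki}\abs{x_{i+1}-x_i},\qquad k=0,\dots,m.
\end{equation}
Here $c_i>0$ and $d_{ki},w_{ki}\ge0$, while $y_i,a_{ki},b_k$ are arbitrary. The bounds $\beta_i^\pm\in[0,\infty]$ are optional, and we require $\beta^\pm_i=\beta^\pm_{i+1}$ whenever $w_{ki}>0$ for some $k$. By strong convexity, a feasible instance has exactly one solution. A linear equation counts as two constraints.

\citet{Wang15} solves in $\calO(n\log n)$ time the case where $c_i=1$, $g_0$ is a weighted $\ell_1$-norm and the only constraint is $\x^\top\1=1$. For that case the optimal bound $\calO(n)$ already follows from the median search of \citet{Brucker84}. \citet{MegiddoTamir93} extend it to any fixed number of linear constraints, but they need the objective to be separable, that is, $w_{ki}=0$. In the other direction, total variation without constraints takes $\calO(n)$ time \citep{DaviesKovac01,Johnson13,Kolmogorov16}, and the algorithm of \citet{Kolmogorov16} for piecewise quadratic terms, which covers unequal $\ell_1$ weights, takes $\calO(n\log n)$.

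Less is known when neighboring coordinates are coupled and constraints are present too. Projection onto a total variation ball takes $\calO(n\log n)$ time for equal weights, by following the solution path \citep{Hoefling10}. For unequal weights that path can have $\Omega(n^2)$ pieces \citep{Bento18}. \citet{Davis15} projects in $\calO(n\log n)$ time onto the nonnegative monotone cone cut by one hyperplane with monotone coefficients. For a general hyperplane, \citet{WuDing26} approximate the multiplier by root finding, at $\calO(n)$ cost per iteration. We obtain the optimal bound for all of \eqref{e:proj}. As in the works above, time counts arithmetic operations and comparisons on real numbers.

\begin{thm}\label{t:main}
For every fixed $m$, there is a deterministic algorithm that, in $\calO(n)$ worst-case time, finds the exact solution of \eqref{e:proj} or determines that \eqref{e:proj} is infeasible.
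\end{thm}

We know of no earlier linear bound for total variation with even one general hyperplane, or for the weighted total variation ball. Our constants depend on $m$ only. They grow quickly with $m$, and we make no claim about practical speed.

\begin{rmk}
Wang's operator is the inner step of a proximal gradient method for local coordinate coding \citep{Yu09}. By Theorem~\ref{t:main}, this step takes linear time even if the coefficients of ordered landmarks are also fused, and further moments are prescribed besides their sum. The form \eqref{e:g} covers several other models. The two constraints $\sum_i\abs{x_i}\le b_1$ and $\sum_i\abs{x_{i+1}-x_i}\le b_2$ define the fused lasso of \citet{Tibshirani05}. The single constraint $\sum_{i\in S}(\abs{x_i}-x_i)\le0$ imposes nonnegativity on any set $S$. The single constraint $\sum_i(\abs{x_{i+1}-x_i}-x_{i+1}+x_i)\le0$ imposes monotonicity, so least-squares isotonic regression with a fixed number of arbitrary linear constraints takes $\calO(n)$ time. Finally, a term $\frac12\norm{B\x-\vv}^2$ in which $B$ has a fixed number of rows can be added to the objective, by making the entries of $B\x$ new coordinates.
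\end{rmk}

\section{The solution}
We look for the Lagrange multipliers of the $m$ constraints. We first show that, for given multipliers, the gradient of the dual function can be computed on a binary tree, with only $\calO(h^2)$ operations at a node that covers $2^h$ coordinates. We then run this computation with the multipliers unknown, and show that the work still to be done shrinks fast enough for the total to be linear.

The first part uses the known reduction of total variation to binary problems \citep{Hochbaum01}. Its recurrences are two-sided block versions of the messages of \citet{Johnson13} and \citet{Kolmogorov16}, and are analogous to the hourglasses of \citet{GuibasHershberger89}. The second part is parametric search \citep{Megiddo83,Megiddo84} with the weights of \citet{Cole87} and the idea, due to \citet{Frederickson91}, of making later tests cheaper. \citet{AgarwalaFB96} and \citet{FBSlutzki97} developed such searches for discrete problems on graphs of bounded tree-width, where a subproblem has a constant number of boundary states. Here the boundary values are continuous. The main new ingredient is a constant-size record for each node from which the whole dual gradient can nevertheless be assembled (Lemmas~\ref{l:level} and~\ref{l:program}).

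\paragraph{Removing the $\ell_1$ terms.}
We may assume $m\ge1$. We may also assume $\y=\0$, after replacing $a_{0i}$ by $a_{0i}-c_iy_i$. We write $\x=\p-\q$ with $\p,\q\ge\0$, and place $\p$ and $\q$ one after the other in a vector $\z$. Let $N$ be the least power of two greater than $2n$. Define vectors in $\bbR^{m+2}$, with coordinates named $*,0,1,\dots,m$, by
\begin{align*}
\va_i&=(c_i,\ d_{0i}+a_{0i},\dots,d_{mi}+a_{mi}), & \beta_i&=\beta_i^+, && 1\le i\le n,\\
\va_{n+i}&=(c_i,\ d_{0i}-a_{0i},\dots,d_{mi}-a_{mi}), & \beta_{n+i}&=\beta_i^-, && 1\le i\le n,\\
\w_i=\w_{n+i}&=(0,\ w_{0i},\dots,w_{mi}), &&&& 1\le i<n.
\end{align*}
For the remaining indices in $\{0,\dots,N\}$ put $\va_i=(1,0,\dots,0)$, $\beta_i=0$ and $\w_i=\0$. From now on $c_i$ denotes the $*$-coordinate of $\va_i$. Let $Z=\prod_{i=0}^N[0,\beta_i]\cap\bbR^{N+1}$ and
\[
\f(\z)=\sum_{0<i<N}\va_iz_i+\sum_{0\le i<N}\w_i\abs{z_{i+1}-z_i},
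\]
and consider the problem
\begin{equation}\label{e:split}
\min_{\z\in Z}\quad\frac12\sum_ic_iz_i^2+f_0(\z)\qquad\text{s.t.}\quad f_k(\z)\le b_k,\quad k=1,\dots,m.
\end{equation}

\begin{lemma}\label{l:split}
Problem \eqref{e:proj} is feasible if and only if \eqref{e:split} is. If $\z$ solves \eqref{e:split}, then $x_i=z_i-z_{n+i}$ solves \eqref{e:proj}.
\end{lemma}
\begin{proof}
For $\z\in Z$ let $p_i=z_i$ and $q_i=z_{n+i}$, so that $f_k(\z)=g_k(\p)+g_k(-\q)$. The point $\x=\p-\q$ obeys the bounds in \eqref{e:proj}. It satisfies $x_i^2\le p_i^2+q_i^2$, and $g_k(\x)\le f_k(\z)$ for $k=0,\dots,m$ by the triangle inequality. Conversely, given $\x$ within its bounds, take $\p$ and $\q$ to be its positive and negative parts. Then $\z\in Z$ and $\abs{x_{i+1}-x_i}=\abs{p_{i+1}-p_i}+\abs{q_{i+1}-q_i}$, so all these inequalities are equalities.
\end{proof}

A \emph{run} is a maximal interval of indices in which each consecutive pair $i,i+1$ has $\w_i\ne\0$. By our assumption on the bounds, $\beta_i$ is constant on each run.

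\paragraph{The dual function.}
The Lagrangian of \eqref{e:split} is
\[
\calL(\z,\balpha)=\frac12\sum_ic_iz_i^2+f_0(\z)+\sum_{k=1}^m\alpha_k\bigl(f_k(\z)-b_k\bigr),\qquad\balpha\in\bbR^m_+.
\]
Let $\z(\balpha)$ be its unique minimizer over $Z$, let $D(\balpha)$ be the minimum, and put $G(\balpha)=(f_k(\z(\balpha))-b_k)_{k=1}^m$. Then $D$ is concave and
\begin{equation}\label{e:super}
D(\balpha')\le D(\balpha)+G(\balpha)^\top(\balpha'-\balpha).
\end{equation}
Strong convexity gives $\sum_ic_i(z_i(\balpha)-z_i(\balpha'))^2\le(\balpha-\balpha')^\top(G(\balpha')-G(\balpha))$. Since $\f$ is Lipschitz, so are $\z(\cdot)$ and $G$. Applying \eqref{e:super} in both directions now shows that the derivative of $D$ at $\balpha$ in a feasible direction $\vv$ is $G(\balpha)^\top\vv$.

If $\balpha$ maximizes $D$ on $\bbR^m_+$, it follows that $G(\balpha)\le\0$ and $\balpha^\top G(\balpha)=0$. These are the KKT conditions, so $\z(\balpha)$ solves \eqref{e:split}. If $D$ is unbounded above, \eqref{e:split} is infeasible by weak duality. Our algorithm will always reach one of these two conclusions.

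\paragraph{Binary problems on blocks.}
Fix $\balpha\in\bbR^m_+$. For $\vv\in\bbR^{m+2}$ and a \emph{level} $t\in\bbR$, write
\[
\cost{\vv}{t}=t\,v_*+v_0+\sum_{k=1}^m\alpha_kv_k .
\]
Note that $\cost{\w_i}{t}$ is nonnegative and does not depend on $t$.

A \emph{block} of height $h$ is an integer interval $I=[l,r]\subseteq[0,N]$ with $r-l=2^h$ and $l$ a multiple of $2^h$. If $h\ge1$, it has midpoint $j=(l+r)/2$ and children $J=[l,j]$ and $K=[j,r]$; we use these letters in this sense throughout. The blocks form a binary tree with root $[0,N]$. A \emph{labeling} of $I$ is a vector $\s\in\{0,1\}^I$, and its \emph{type} is $(s_l,s_r)$. Its \emph{cost} at level $t$ is $\cost{F_I(\s)}{t}$, where
\[
F_I(\s)=\sum_{l<i<r}\va_is_i+\sum_{l\le i<r}\w_i\abs{s_{i+1}-s_i}\in\bbR^{m+2}.
\]
Call $t$ \emph{generic} if, in every block, labelings with different values of $F_I(\s)_*$ have different costs at level $t$. All but finitely many levels are generic, whatever $\balpha$ is.

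\begin{lemma}\label{l:binary}
For generic $t$, each block $I=[l,r]$ has a unique cheapest labeling $\s_I^{\sigma\tau}(t)$ of each type $(\sigma,\tau)$. Moreover:
\begin{enumerate}
\item[(a)] $\s_I^{\sigma\tau}(t)$ is nondecreasing in $\sigma$ and $\tau$, and nonincreasing in $t$.
\item[(b)] If $\s_I^{\sigma0}(t)$ and $\s_I^{\sigma1}(t)$ differ at $i$, then they equal $0$ and $1$, respectively, on all of $[i,r]$. The same holds for $\s_I^{0\tau}(t)$ and $\s_I^{1\tau}(t)$, with $[l,i]$ in place of $[i,r]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\wedge$ and $\vee$ denote the entrywise minimum and maximum. For $t\ge t'$,
\begin{equation}\label{e:submod}
\cost{F_I(\s\wedge\s')}{t}+\cost{F_I(\s\vee\s')}{t'}\le\cost{F_I(\s)}{t}+\cost{F_I(\s')}{t'}.
\end{equation}
For $t=t'$ this is the submodularity of $\abs{s_{i+1}-s_i}$. Raising $t$ preserves it, because $F_I(\s\wedge\s')_*\le F_I(\s)_*$.

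Suppose $\s$ and $\s'$ are both cheapest of the same type at a generic $t$. By \eqref{e:submod}, so are $\s\wedge\s'$ and $\s\vee\s'$. These two then have the same value of $F_I(\cdot)_*$, and $c_i>0$ forces $\s=\s'$.

For (a), take $\s=\s_I^{\sigma\tau}(t)$ and $\s'=\s_I^{\sigma'\tau'}(t')$ with $\sigma\le\sigma'$, $\tau\le\tau'$ and $t\ge t'$. Then $\s\wedge\s'$ has the type of $\s$, and $\s\vee\s'$ has the type of $\s'$. By \eqref{e:submod} and uniqueness, $\s\wedge\s'=\s$.

For (b), suppose the two labelings agree at some $i'>i$. Exchanging their parts on $[l,i']$ preserves both types and the sum of the costs. By uniqueness they agree on $[l,i']$, a contradiction. So they differ on all of $[i,r]$, and (a) gives their values. The other claim is symmetric.
\end{proof}

Thus $\s_I^{\sigma\tau}$ is a step function of $t$, and we extend it to all $t$ by right continuity. It remains a cheapest labeling of its type, and identities between right-continuous functions need only be checked at generic levels. Define the vector-valued step functions
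\[
E_I^{\sigma\tau}(t)=F_I(\s_I^{\sigma\tau}(t)),\qquad R_I^\sigma=E_I^{\sigma1}-E_I^{\sigma0},\qquad L_I^\tau=E_I^{1\tau}-E_I^{0\tau}.
\]
We will never evaluate $E_I^{\sigma\tau}$ itself. We only need $R_I^\sigma$ and $L_I^\tau$, which give the effect of flipping the right or the left end label. At height $0$ we have $R_I^0=L_I^0=\w_l$ and $R_I^1=L_I^1=-\w_l$.

At positive height, $\s_I^{\sigma\tau}$ consists of $\s_J^{\sigma\rho}$ and $\s_K^{\rho\tau}$, where $\rho$ is its label at $j$. Passing from the candidate with $\rho=0$ to the candidate with $\rho=1$ changes $F_I$ by
\begin{equation}\label{e:delta}
\Delta_I^{\sigma\tau}(t)=R_J^\sigma(t)+\va_j+L_K^\tau(t).
\end{equation}
The function $t\mapsto\cost{\Delta_I^{\sigma\tau}(t)}{t}$ is continuous and piecewise affine, because each $\cost{E(t)}{t}$ is a minimum of affine functions. Its slope is $\Delta_I^{\sigma\tau}(t)_*$, which is at least $c_j>0$ by Lemma~\ref{l:binary}(a). It therefore has a unique root, the \emph{threshold} $\theta_I^{\sigma\tau}$, and
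\begin{equation}\label{e:mid}
\s_I^{\sigma\tau}(t)\text{ has label $1$ at $j$}\quad\Longleftrightarrow\quad t<\theta_I^{\sigma\tau}.
\end{equation}
By Lemma~\ref{l:binary}(a), the thresholds are nondecreasing in $\sigma$ and $\tau$. We obtain
\begin{subequations}\label{e:rec}
\begin{align}
R_I^\sigma(t)&=\begin{cases}
R_K^1(t), & t<\theta_I^{\sigma0},\\
R_J^\sigma(t)+\sum_{j\le i<r}\va_i, & \theta_I^{\sigma0}\le t<\theta_I^{\sigma1},\\
R_K^0(t), & \theta_I^{\sigma1}\le t,
\end{cases}\label{e:recR}\\
L_I^\tau(t)&=\begin{cases}
L_J^1(t), & t<\theta_I^{0\tau},\\
L_K^\tau(t)+\sum_{l<i\le j}\va_i, & \theta_I^{0\tau}\le t<\theta_I^{1\tau},\\
L_J^0(t), & \theta_I^{1\tau}\le t.
\end{cases}\label{e:recL}
\end{align}
\end{subequations}
Indeed, in the first and last cases of \eqref{e:recR} the labelings $\s_I^{\sigma0}$ and $\s_I^{\sigma1}$ share their label at $j$, so their parts on $J$ cancel. In the middle case they differ at $j$, so by Lemma~\ref{l:binary}(b) they are identically $0$ and $1$ on $K$. The proof of \eqref{e:recL} is symmetric. What matters is that each case refers to \emph{one} child only.

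The thresholds determine both $\z(\balpha)$ and $G(\balpha)$. Write $\clip_i(u)=\min\{\max\{u,0\},\beta_i\}$. Starting from $u_0=u_N=-\infty$, define from the root downwards
\begin{equation}\label{e:down}
u_j=\max\bigl\{\theta_I^{00},\ \min\{u_l,\theta_I^{10}\},\ \min\{u_r,\theta_I^{01}\},\ \min\{u_l,u_r,\theta_I^{11}\}\bigr\}.
\end{equation}
Starting from $Q_I=\0$ at height $0$, define from the leaves upwards
\begin{equation}\label{e:up}
Q_I=Q_J+Q_K+\int_0^{\clip_j(\theta_I^{00})}\Delta_I^{00}(t)\,dt .
\end{equation}

\begin{lemma}\label{l:level}
We have $z_i(\balpha)=\clip_i(u_i)$ for all $i$, and $\f(\z(\balpha))=Q_{[0,N]}$.
\end{lemma}
\begin{proof}
Let $\s(t)=\s^{00}_{[0,N]}(t)$ and $F=F_{[0,N]}$. The restriction of $\s(t)$ to a block $I$ is the cheapest labeling of type $(s_l(t),s_r(t))$. By \eqref{e:mid} and the monotonicity of the thresholds, $s_j(t)=1$ if and only if $t<\theta_I^{\sigma\tau}$ for some $\sigma\le s_l(t)$ and $\tau\le s_r(t)$. Induction down the tree then shows that $s_i(t)=1$ if and only if $t<u_i$.

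For $\z\in Z$ and $t\ge0$, let $\chi_t(\z)$ be the labeling that equals $1$ exactly where $z_i>t$. Integrating term by term,
\begin{equation}\label{e:coarea}
\f(\z)=\int_0^\infty F(\chi_t(\z))\,dt,\qquad
\calL(\z,\balpha)+\sum_k\alpha_kb_k=\int_0^\infty\cost{F(\chi_t(\z))}{t}\,dt .
\end{equation}
The labeling $\chi_t(\z)$ vanishes on the runs with $\beta_i\le t$. Let $\pi_t$ be the operation that sets the labels on those runs to zero. Each $F_I$ is a sum of separate contributions from the runs, so $\pi_t\s(t)$ is cheapest among the labelings that vanish on those runs. Since $\pi_t\s(t)=\chi_t(\hat\z)$ for $\hat z_i=\clip_i(u_i)$, the point $\hat\z$ minimizes the second integrand in \eqref{e:coarea} at every level. Hence $\hat\z=\z(\balpha)$.

By the first identity in \eqref{e:coarea}, it remains to prove that $Q_I=\int_0^\infty F_I(\pi_t\s_I^{00}(t))\,dt$ for every block. This is clear at height $0$. At positive height and generic $t>0$, consider
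\[
F_I(\pi_t\s_I^{00}(t))-F_J(\pi_t\s_J^{00}(t))-F_K(\pi_t\s_K^{00}(t)).
\]
If $t\ge\theta_I^{00}$, then $\s_I^{00}$ consists of $\s_J^{00}$ and $\s_K^{00}$, and the difference is zero. Otherwise $\s_I^{00}$ consists of $\s_J^{01}$ and $\s_K^{10}$. By the separation into runs and uniqueness, these agree with $\s_J^{00}$ and $\s_K^{00}$ outside the run of $j$. The difference is then $\Delta_I^{00}(t)$ if $t<\beta_j$, and zero if $t\ge\beta_j$. Its integral is therefore the last term of \eqref{e:up}.
\end{proof}

\paragraph{Computing the gradient with sign tests.}
The integral in \eqref{e:up} calls for antiderivatives $\bar R_I^\sigma$ and $\bar L_I^\tau$ of $R_I^\sigma$ and $L_I^\tau$. At height $0$ we take $\pm t\w_l$. At positive height we let $\bar R_I^\sigma(t)$, on the three ranges of \eqref{e:recR}, be
\begin{equation}\label{e:anti}
\bar R_K^1(t),\qquad \bar R_J^\sigma(t)+t\sum_{j\le i<r}\va_i+\kappa,\qquad \bar R_K^0(t)+\kappa'.
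\end{equation}
The vector $\kappa$ is chosen to make the first two expressions agree at $\theta_I^{\sigma0}$, and $\kappa'$ to make the last two agree at $\theta_I^{\sigma1}$. We define $\bar L_I^\tau$ in the same way. The \emph{record} of a block consists of its four thresholds, the eight vectors $\kappa,\kappa'$, and $Q_I$. We compute the prefix sums of the $\va_i$ once, in $\calO(N)$ time, so that each sum in \eqref{e:rec} costs $\calO(1)$.

\begin{lemma}\label{l:program}
There is an integer constant $C$ such that the record of a block of height $h$ can be computed from those of its descendants in $C(h+1)^2$ steps, with the following properties.
\begin{enumerate}
\item[(a)] A step takes $\calO(1)$ operations and one \emph{test}, which asks for the sign ($+$, $0$ or $-$) at $\balpha$ of an affine function on $\bbR^m$.
\item[(b)] The tests are the only access to $\balpha$. Each entry of the record is stored as an affine function whose value at $\balpha$ is that entry. The coefficients of all stored and tested functions depend only on the input and on the outcomes of earlier tests in the block and its descendants.
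\end{enumerate}
\end{lemma}
\begin{proof}
Given $t$, the recurrences \eqref{e:rec} and \eqref{e:anti} evaluate any of $R,L,\bar R,\bar L$ for a child by descending a single path in the tree. At each block on the path, $t$ is compared with two stored thresholds. So $\Delta_I^{\sigma\tau}(t)$ and an antiderivative of it can be evaluated in $\calO(h)$ steps.

To find $\theta=\theta_I^{\sigma\tau}$, run the two descents for $\Delta_I^{\sigma\tau}(\theta)$ without knowing $\theta$. They ask $\calO(h)$ times whether $\theta<\eta$ for a stored threshold $\eta$. This holds if and only if $\cost{\Delta_I^{\sigma\tau}(\eta)}{\eta}>0$, which we decide in $\calO(h)$ steps. After $\calO(h^2)$ steps we know $\vv=\Delta_I^{\sigma\tau}(\theta)$, and then $\theta=-\cost{\vv}{0}/v_*$. The vectors $\kappa,\kappa'$ and $Q_I$ take $\calO(1)$ further evaluations and comparisons.

Every value of $R$, $L$ or $\Delta$ is a signed sum of input vectors, selected by the outcomes of comparisons. Quantities that depend on $\balpha$ in any other way are only added, subtracted, compared, or multiplied or divided by coordinates of such sums. They can therefore be carried as affine functions, at $\calO(1)$ cost per operation. We pad with trivial tests to make the number of steps exact.
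\end{proof}

There are $N/2^h$ blocks of height $h$, and $\sum_h(h+1)^2/2^h$ converges. So for a known $\balpha$ we obtain all records, and then $\z(\balpha)$, in $\calO(N)$ time.

\paragraph{Searching for the multipliers.}
We use the multidimensional search of \citet{Megiddo84} in the following form. His procedure determines a positive fraction of the signs, depending on $m$, and a constant number of repetitions gives the fraction stated.

\begin{lemma}[Megiddo]\label{l:megiddo}
For fixed $m$ there is a constant $A$ with the following property. Suppose an oracle returns the sign of any affine function at an unknown point of $\bbR^m$. Given $M$ affine functions, not necessarily distinct, a deterministic algorithm finds the signs of at least $3M/4$ of them at that point, using at most $A$ oracle queries and $\calO(M)$ further time.
\end{lemma}

A \emph{state} is a partial execution of the computations in Lemma~\ref{l:program}. In a state, a block is \emph{active} if it is unfinished and has no unfinished child. The state is \emph{valid} on a set if all test outcomes recorded so far are correct at every point of the set.

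We describe a recursive procedure \textsc{Search}$(P)$. Its argument is a nonempty closed polyhedron $P\subseteq\bbR^m_+$, and the current state must be valid on the relative interior $\ri P$. The procedure returns a maximizer $\bnu$ of $D$ on $P$ together with $G(\bnu)$, or it finds that $D$ is unbounded above and stops the whole algorithm. It logs its changes to the state and undoes them before returning, so the state is never copied. The first call has $P=\bbR^m_+$ and the state in which no step has been taken.

While some block is active, \textsc{Search} performs a \emph{round}. Put $T_h=\sum_{i=0}^hC(i+1)^2$ and $T_{-1}=0$. An active block of height $h$ that has taken $i$ steps has \emph{weight} $2^{-T_{h-1}-i}$. Suppose there are $M$ active blocks, of total weight $W$. For each one, of weight $\omega$ say, we list $\lceil M\omega/W\rceil$ copies of its next test. The list has at most $2M$ entries and is built in $\calO(M)$ time. We apply Lemma~\ref{l:megiddo} to it, and then advance by one step each block whose test has been resolved. At most $M/2$ entries stay unresolved, so the blocks that advance have total weight at least $W/2$.

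The oracle queries of a round are answered as follows, and may shrink $P$. Let $\psi$ be the queried function. If $\psi$ does not take both positive and negative values on $P$, it has constant sign on $\ri P$, and we answer with that sign. Otherwise we call \textsc{Search}$(P\cap\{\psi=0\})$ to obtain $\bnu$ and $G(\bnu)$, and check whether
\begin{equation}\label{e:side}
\text{some }\balpha\in P\text{ has}\quad\psi(\balpha)\ge0\quad\text{and}\quad G(\bnu)^\top(\balpha-\bnu)>0.
\end{equation}
If so, we answer $+$ and replace $P$ by $P\cap\{\psi\ge0\}$. If not, we answer $-$ and replace $P$ by $P\cap\{\psi\le0\}$.

When no block is active, the root is finished. Its record gives an affine map $\hat G$, whose $k$th coordinate is the $k$th coordinate of $Q_{[0,N]}$ minus $b_k$. We then look for $\bnu\in P$ such that
\begin{equation}\label{e:base}
\hat G(\bnu)^\top(\balpha-\bnu)\le0\quad\text{for all }\balpha\in P.
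\end{equation}
Describe $P$ by inequalities, two for each equation. By the theorems of Farkas and Carath\'eodory, \eqref{e:base} says that $\hat G(\bnu)$ is a nonnegative combination of the outer normals of at most $m$ inequalities that are tight at $\bnu$. We try every such set of inequalities; each gives a linear feasibility problem in at most $2m$ variables. If a solution is found, we return $\bnu$ and $\hat G(\bnu)$. Otherwise we declare $D$ unbounded.

\begin{lemma}\label{l:correct}
The output of \textsc{Search} is correct.
\end{lemma}
\begin{proof}
We use induction on $\dim P$. Every round advances some block, so there are finitely many rounds. If $\psi$ takes both signs on $P$, then
\[
\ri(P\cap\{\psi=0\})=\ri P\cap\{\psi=0\},\qquad\ri(P\cap\{\pm\psi\ge0\})=\ri P\cap\{\pm\psi>0\},
\]
and all these sets are nonempty \citep[Theorem 6.5]{Rockafellar70}. So the recursive call receives a valid state and a polyhedron of smaller dimension. Also, $\ri P$ only shrinks, and every answer given so far is correct at every point of it. Any point of $\ri P$ at the end of the round can therefore serve as the unknown point in Lemma~\ref{l:megiddo}. Hence the resolved signs are correct on all of $\ri P$, and the state stays valid.

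Next we show that no point discarded from $P$ is better than the point $\bnu$, which is kept. If \eqref{e:side} fails, \eqref{e:super} gives $D\le D(\bnu)$ on $P\cap\{\psi\ge0\}$. If \eqref{e:side} holds, some $\balpha'$ between $\bnu$ and $\balpha$ has $\psi(\balpha')\ge0$ and $D(\balpha')>D(\bnu)$. Suppose some $\balpha''\in P$ with $\psi(\balpha'')\le0$ also had $D(\balpha'')>D(\bnu)$. By concavity, $D$ would exceed $D(\bnu)$ on the segment from $\balpha'$ to $\balpha''$. That segment meets $P\cap\{\psi=0\}$, contradicting the choice of $\bnu$. Thus a maximizer on the final $P$ is a maximizer on the original one.

At the end, $\hat G=G$ on $\ri P$ by validity and Lemmas~\ref{l:level} and~\ref{l:program}, and hence on $P$ by continuity. So \eqref{e:base} characterizes the maximizers of $D$ on $P$. Integrating $G$ along segments shows that $D$ agrees on $P$ with a quadratic polynomial. A quadratic polynomial that is bounded above on a nonempty polyhedron attains its maximum there \citep{FrankWolfe56}. If \eqref{e:base} has no solution, $D$ is therefore unbounded above.
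\end{proof}

\begin{lemma}\label{l:time}
\textsc{Search}$(\bbR^m_+)$ takes $\calO(N)$ time, including all recursive calls.
\end{lemma}
\begin{proof}
The \emph{age} of a state is the number of rounds whose steps it contains, and the age of a round is that of the state it starts from. A recursive call thus begins at the age of the round that makes it.

When a block takes a step, either its weight is halved, or it finishes and at most its parent becomes active, with half its former weight. So a round multiplies the total weight by at most $3/4$. The initial weight is $N$, and the weight at age $\ell$ is at most $N(3/4)^\ell$. An active block of height at most $h$ has weight at least $2^{-T_h}$, and at most $N2^{-h}$ blocks have height greater than $h$. Take $h=\lfloor(\ell/(5C))^{1/3}\rfloor-1\ge-1$, so that $T_h\le C(h+1)^3\le\ell/5$. The number of active blocks at age $\ell$ is then at most
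\begin{equation}\label{e:decay}
N(3/4)^\ell\,2^{T_h}+N2^{-h}\le N\gamma_\ell,\qquad\text{where }\gamma_\ell=0.9^\ell+4\cdot2^{-(\ell/(5C))^{1/3}}.
\end{equation}
Apart from its queries, a round takes time proportional to the number of active blocks. This includes forming the next list of active blocks, updating their weights and later undoing its steps. A round of age $\ell$ thus costs $\calO(N\gamma_\ell)$.

We now count the rounds of age $\ell$ in the whole recursion. The recursion depth is at most $m$, and each call has at most one round of each age. A call at depth $\delta$ is identified by $\delta$ pairs, each giving the age of an enclosing round and the number, at most $A$, of a query in that round. If the call has a round of age $\ell$, all these ages are at most $\ell$. So there are at most $\sum_{\delta=0}^m(A(\ell+1))^\delta=\calO((\ell+1)^m)$ rounds of age $\ell$, and all rounds together cost
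\[
\calO\Bigl(N\sum_{\ell\ge0}(\ell+1)^m\gamma_\ell\Bigr)=\calO(N),
\]
because $\gamma_\ell$ decays faster than any power of $\ell$.

It remains to count the work on polyhedra. A round needs an active block, so its age satisfies $N(3/4)^\ell\ge2^{-T_{\log_2N}}$, that is, $\ell=\calO(\log^3N)$. Hence there are $(\log N)^{\calO(1)}$ rounds, queries and calls in total, and every $P$ is described by $\calO(\log^3N)$ inequalities. Finding the signs that $\psi$ takes on $P$, checking \eqref{e:side} and solving \eqref{e:base} reduce to $(\log N)^{\calO(1)}$ systems of weak or strict linear inequalities in at most $2m$ variables. For a fixed number of variables, Fourier--Motzkin elimination solves such a system in time polynomial in its size. This work therefore totals $(\log N)^{\calO(1)}=\calO(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Form \eqref{e:split}, in which $N\le4n$, and call \textsc{Search}$(\bbR^m_+)$. By Lemmas~\ref{l:correct} and~\ref{l:time}, in $\calO(n)$ time we either learn that $D$ is unbounded, so that the problem is infeasible, or obtain a maximizer $\balpha$. In the second case $\z(\balpha)$ solves \eqref{e:split}. We compute it in $\calO(n)$ time by Lemmas~\ref{l:program} and~\ref{l:level}, and recover $\x$ by Lemma~\ref{l:split}.
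\end{proof}

\begin{rmk}
The search is unnecessary when $c_i=1$, there are no bounds, and the only constraint is $\x^\top\1=1$. The multiplier $\alpha\in\bbR$ of this equation merely shifts the level, by $\alpha$ on the runs of $\p$ and by $-\alpha$ on those of $\q$. If the $u_i$ are computed once, at multiplier zero, then
\[
x_i=\max\{u_i-\alpha,0\}-\max\{u_{n+i}+\alpha,0\},
\]
and $\alpha$ is found by the median search of \citet{Brucker84}. Without total variation, and with no linear term in $g_0$, the breakpoints $u_i$ and $-u_{n+i}$ are the numbers $y_i-d_{0i}$ and $y_i+d_{0i}$ that \citet{Wang15} sorts.
\end{rmk}

The whole method is summarized in Algorithm~\ref{alg:proj}.

\begin{algorithm}[t]
\caption{Linear-time projection operator for \eqref{e:proj}.}
\label{alg:proj}\small
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}
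\REQUIRE The data of \eqref{e:proj}.
\STATE Form $\va_i,\w_i,\beta_i$ and the prefix sums of the $\va_i$. Make all blocks of height $0$ active.
\STATE $(\balpha,G(\balpha))\leftarrow$ \textsc{Search}$(\bbR^m_+)$.
\STATE Compute all records at $\balpha$, and then the $u_i$ by \eqref{e:down}.
\ENSURE $x_i=\clip_i(u_i)-\clip_{n+i}(u_{n+i})$, $i=1,\dots,n$.
\STATE
\STATE \textbf{procedure} \textsc{Search}$(P)$ \hfill\textsf{\% The state is valid on $\ri P$.}
\WHILE{some block is active}
\STATE List $\lceil M\omega/W\rceil$ copies of the next test of each active block, and run Lemma~\ref{l:megiddo} on the list.
\FOR{each query $\psi$ that it makes}
\IF{$\psi$ has constant sign on $\ri P$}
\STATE Answer with that sign.
\ELSE
\STATE $(\bnu,G(\bnu))\leftarrow$ \textsc{Search}$(P\cap\{\psi=0\})$. \hfill\textsf{\% Continues from the current state.}
\IF{\eqref{e:side} holds}
\STATE $P\leftarrow P\cap\{\psi\ge0\}$; answer $+$.
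\ELSE
\STATE $P\leftarrow P\cap\{\psi\le0\}$; answer $-$.
\ENDIF
\ENDIF
\ENDFOR
\STATE Advance each block whose test was resolved, and update the active blocks and their weights.
\ENDWHILE
\STATE Read $\hat G$ from the root and solve \eqref{e:base} for $\bnu$. If there is no solution, \textbf{stop}: \eqref{e:proj} is infeasible.
\STATE Undo the steps taken in this call; \textbf{return} $(\bnu,\hat G(\bnu))$.
\end{algorithmic}
\end{algorithm}

\begin{thebibliography}{22}

\bibitem[Agarwala and Fern\'andez-Baca(1996)]{AgarwalaFB96}
R.~Agarwala and D.~Fern\'andez-Baca.
\newblock Weighted multidimensional search and its application to convex optimization.
\newblock \emph{SIAM J. Computing}, 25(1):83--99, 1996.

\bibitem[Bento et~al.(2018)Bento, Furmaniak, and Ray]{Bento18}
J.~Bento, R.~Furmaniak, and S.~Ray.
\newblock On the complexity of the weighted fused lasso.
\newblock arXiv:1801.04987, 2018.

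\bibitem[Brucker(1984)]{Brucker84}
P.~Brucker.
\newblock An $O(n)$ algorithm for quadratic knapsack problems.
\newblock \emph{Operations Research Letters}, 3(3):163--166, 1984.

\bibitem[Cole(1987)]{Cole87}
R.~Cole.
\newblock Slowing down sorting networks to obtain faster sorting algorithms.
\newblock \emph{J. ACM}, 34(1):200--208, 1987.

\bibitem[Davies and Kovac(2001)]{DaviesKovac01}
P.~L. Davies and A.~Kovac.
\newblock Local extremes, runs, strings and multiresolution.
\newblock \emph{Annals of Statistics}, 29(1):1--65, 2001.

\bibitem[Davis(2015)]{Davis15}
D.~Davis.
\newblock An $O(n\log(n))$ algorithm for projecting onto the ordered weighted $\ell_1$ norm ball.
\newblock arXiv:1505.00870, 2015.

\bibitem[Fern\'andez-Baca and Slutzki(1997)]{FBSlutzki97}
D.~Fern\'andez-Baca and G.~Slutzki.
\newblock Optimal parametric search on graphs of bounded tree-width.
\newblock \emph{J. Algorithms}, 22(2):212--240, 1997.

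\bibitem[Frank and Wolfe(1956)]{FrankWolfe56}
M.~Frank and P.~Wolfe.
\newblock An algorithm for quadratic programming.
\newblock \emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem[Frederickson(1991)]{Frederickson91}
G.~N. Frederickson.
\newblock Optimal algorithms for tree partitioning.
\newblock In \emph{ACM-SIAM Symposium on Discrete Algorithms (SODA)}, pages 168--177, 1991.
\newblock See also G.~N. Frederickson and S.~Zhou, arXiv:1711.00599.

\bibitem[Guibas and Hershberger(1989)]{GuibasHershberger89}
L.~J. Guibas and J.~Hershberger.
\newblock Optimal shortest path queries in a simple polygon.
\newblock \emph{J. Computer and System Sciences}, 39(2):126--152, 1989.

\bibitem[Hochbaum(2001)]{Hochbaum01}
D.~S. Hochbaum.
\newblock An efficient algorithm for image segmentation, Markov random fields and related problems.
\newblock \emph{J. ACM}, 48(4):686--701, 2001.

\bibitem[Hoefling(2010)]{Hoefling10}
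H.~Hoefling.
\newblock A path algorithm for the fused lasso signal approximator.
\newblock \emph{J. Computational and Graphical Statistics}, 19(4):984--1006, 2010.

\bibitem[Johnson(2013)]{Johnson13}
N.~A. Johnson.
\newblock A dynamic programming algorithm for the fused lasso and $L_0$-segmentation.
\newblock \emph{J. Computational and Graphical Statistics}, 22(2):246--260, 2013.

\bibitem[Kolmogorov et~al.(2016)Kolmogorov, Pock, and Rolinek]{Kolmogorov16}
V.~Kolmogorov, T.~Pock, and M.~Rolinek.
\newblock Total variation on a tree.
\newblock \emph{SIAM J. Imaging Sciences}, 9(2):605--636, 2016.

\bibitem[Megiddo(1983)]{Megiddo83}
N.~Megiddo.
\newblock Applying parallel computation algorithms in the design of serial algorithms.
\newblock \emph{J. ACM}, 30(4):852--865, 1983.

\bibitem[Megiddo(1984)]{Megiddo84}
N.~Megiddo.
\newblock Linear programming in linear time when the dimension is fixed.
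\newblock \emph{J. ACM}, 31(1):114--127, 1984.

\bibitem[Megiddo and Tamir(1993)]{MegiddoTamir93}
N.~Megiddo and A.~Tamir.
\newblock Linear time algorithms for some separable quadratic programming problems.
\newblock \emph{Operations Research Letters}, 13(4):203--211, 1993.

\bibitem[Rockafellar(1970)]{Rockafellar70}
R.~T. Rockafellar.
\newblock \emph{Convex Analysis}.
\newblock Princeton University Press, 1970.

\bibitem[Tibshirani et~al.(2005)Tibshirani, Saunders, Rosset, Zhu, and Knight]{Tibshirani05}
R.~Tibshirani, M.~Saunders, S.~Rosset, J.~Zhu, and K.~Knight.
\newblock Sparsity and smoothness via the fused lasso.
\newblock \emph{J. Royal Statistical Society B}, 67(1):91--108, 2005.

\bibitem[Wang(2015)]{Wang15}
W.~Wang.
\newblock An $\calO(n\log n)$ projection operator for weighted $\ell_1$-norm regularization with sum constraint.
\newblock arXiv preprint, March 2015.

\bibitem[Wu and Ding(2026)]{WuDing26}
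H.~Wu and L.~Ding.
\newblock Efficient projection onto the intersection of structured polyhedra and a hyperplane.
\newblock arXiv:2612.08427, 2026.

\bibitem[Yu et~al.(2009)Yu, Zhang, and Gong]{Yu09}
K.~Yu, T.~Zhang, and Y.~Gong.
\newblock Nonlinear learning using local coordinate coding.
\newblock In \emph{Advances in Neural Information Processing Systems (NIPS)}, volume~22, 2009.

\end{thebibliography}

\end{document}
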